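# A GENERIC UNIQUENESS THEOREM FOR BARGAINING WITHOUT A GAP

Claude

*Autonomous unpublished manuscript*

A seller makes repeated offers to an equally patient buyer with a private valuation in [0,1]. This paper shows that, for a residual set of distributions without a gap, all equilibria at any given discount factor have the same profit and the same stationary reservation prices, and the Coase conjecture holds across all equilibria. The same is true for a residual set of log-concave densities. The paper also proves the folk theorem for a class of smooth thin tails that includes the truncated lognormal.

## 1. Introduction.

A seller who cannot commit to future prices competes with herself. Coase (1972) conjectured that, when offers are frequent, this competition eliminates her market power. In the standard model, a seller with zero cost makes repeated offers to a privately informed buyer, and both use the discount factor $\delta$. Let $v(s)$ be the $s$-quantile of the buyer's valuation. There is a *gap* if $v(0)>0$. Two theorems organize what is known about this game.

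**Uniqueness Theorem** (Fudenberg, Levine and Tirole, 1985; Gul, Sonnenschein and Wilson, 1986): Suppose that $v(0)>0$ and that $v(s)\le v(0)+Ks$ for some $K$ and all small $s$. Then all equilibria give the seller the same profit, the buyer's behavior is stationary, and the opening offer tends to $v(0)$ as $\delta\to1$.

**Folk Theorem** (Ausubel and Deneckere, 1989): Suppose that $K_1s^\alpha\le v(s)\le K_2s^\alpha$ for some positive $K_1,K_2,\alpha$. Then every number between zero and the static monopoly profit is a limit of equilibrium profits as $\delta\to1$.

These results are usually read as a dichotomy. With a gap, bargaining ends by a fixed date and backward induction determines play. Without a gap it need not end, the seller can maintain a reputation, and the Coase conjecture requires an assumption of stationarity. (See Ausubel, Cramton and Deneckere, 2002, for a survey.)

Ausubel and Deneckere (1990) generalized the Theorem of the Maximum to discontinuous objectives. As they explain in their conclusion, this technique yields a stationary (weak-Markov) equilibrium for *every* distribution (Ausubel and Deneckere, 1989, Theorem 4.2). It leaves open whether a distribution outside the two classes above has any other equilibria.

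We make three contributions. First, we prove a theorem of the maximum for the game itself. Near a distribution covered by the Uniqueness Theorem, the profits and offers of all equilibria are close to the stationary ones, even if the perturbation removes the gap.

Second, we deduce that the dichotomy fails for most distributions, in the sense of Baire category. A generic distribution on $[0,1]$ is atomless and has no gap. Nevertheless, at every discount factor, its equilibrium profit and reservation prices are unique, and the opening offer determines the path of play. The Coase conjecture then holds with no refinement, and the folk theorem fails. The same is true of a generic density and of a generic log-concave density. We know of no earlier atomless distribution without a gap for which these conclusions have been established.

Third, we show that a thin lower tail is not enough to produce uniqueness. The folk theorem holds for a class of smooth tails, including the truncated lognormal, that are thinner than every power.

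Section 2 proves the continuity and uniqueness theorems. Section 3 proves the folk theorem for thin tails. Section 4 gives an example close to the uniform distribution.

## 2. The Main Theorems.

In each period the seller names a price in $[0,1]$, and the game ends when the buyer accepts. Let $\delta\in(0,1)$ and $\Delta=1-\delta$. *Equilibrium* means perfect Bayesian equilibrium, and strategies may be mixed and history dependent. The buyer has an index $s$, uniform on $[0,1]$, and valuation $v(s)$. Here $v$ is the right-continuous quantile function of a distribution $F$ on $[0,1]$.

If one valuation is willing to accept an offer, every higher valuation strictly prefers to accept it (Fudenberg, Levine and Tirole, 1985, Lemma 1). After any history, the remaining buyers therefore form an interval $[0,q)$, once buyers of equal valuation are suitably labeled. We call $q$ the ***state***. Continuation profits are weighted by $q$, so they are at most $qv(q)$.

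Fix an equilibrium and a history with state $q>0$ and continuation profit $W$. Suppose that the offer $p$ leads to state $y$, continuation profit $W'$, and expected next offer $\bar p$. Then

$$(q-y)p+\delta W'\le W. \tag{1}$$

If equality holds, we call $p$ ***optimal*** and $(q,W,p)$ an ***equilibrium triple***. The seller's offers are almost surely optimal. The buyer's incentives give two further facts:

$$\text{if } y<q,\text{ then } p\le v(y);\quad\text{if } 0<y<q,\text{ then } p\le\Delta v(y)+\delta\bar p; \tag{2}$$

$$\text{if } 0<s<y \text{ and all optimal offers at states above } s \text{ are at least } m,\text{ then } p\ge\Delta v(s)+\delta\min\{m,v(s)\}. \tag{3}$$

Fact (2) holds because the buyers just above $y$ could have refused forever, or waited one period. Fact (3) holds because the buyers in $(s,y)$ reject $p$ and buy, if ever, at a state above $s$.

We need two lemmas. The first is a form of the familiar construction of weak-Markov equilibria. Its continuity step follows the reasoning of Ausubel and Deneckere (1990).

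**Lemma 1:** Let $q_0\in(0,1)$. On $[0,q_0]$, let $R\ge0$ be continuous with $R(q_0)>0$, let $\pi$ be nondecreasing and right-continuous with $0\le\pi\le v$, and let $Q=\Delta v+\delta\pi$. Define the lines

$$L_y(q)=(q-y)Q(y)+\delta R(y),\qquad L_*(q)=R(q_0)+(q-q_0)\pi(q_0).$$

Suppose that $L_y(q_0)\le R(q_0)$ for all $y\le q_0$, strictly if $Q(y)>\pi(q_0)$. Then $R,\pi,Q$ extend to $[0,1]$, with the same properties, so that

$$R(q)=\max\Big\{L_*(q),\ \max_{y\le q}L_y(q)\Big\}\qquad(q\ge q_0). \tag{4}$$

On $[q_0,1]$, $R$ is convex. Moreover, $\pi(q)$, and also $\pi(q-)$ if $q>q_0$, is a subgradient of $R$ at $q$ and the slope of a line attaining (4).

**Proof:** Let $\eta=\Delta R(q_0)/2$, and suppose the functions are defined on $[0,a]$, where $a\ge q_0$. For $a\le q\le\min\{a+\eta,1\}$, define $R(q)$ by (4) with $y$ restricted to $[0,a]$. The maximum is attained because $Q$ is upper semicontinuous. The resulting function is convex and nondecreasing, and it agrees with the old one at $a$.

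A limit of maximizing lines is a maximizing line. Indeed, let $y_n$ be a maximizer at $q_n$, and let $(q_n,y_n,Q(y_n))\to(q,y,p)$. Then $R(q)=(q-y)p+\delta R(y)$ and $p\le Q(y)$. Since $R(q)>0$, we have $y<q$, and hence $p=Q(y)$.

The one-sided derivatives of $R$ are therefore the extreme slopes of maximizing lines. Let $\pi(q)$ be the largest such slope and put $Q=\Delta v+\delta\pi$. Then $\pi\le v$, $\pi$ is nondecreasing and right-continuous, and convexity is preserved at $a$. For $y\in(a,q]$ we have $L_y(q)\le\eta+\delta R(q)<R(q)$, so the restriction on $y$ was harmless. Finitely many steps reach $1$. Q.E.D.

The second lemma is a version of the acceleration argument of Gul, Sonnenschein and Wilson (1986).

**Lemma 2:** Let $R$ be a convex function from an interval to $[0,1]$, let $\epsilon>0$, and let $J=\lfloor\epsilon/\Delta\rfloor$. Let $p_j$ be a subgradient of $R$ at $y_j$, where $y_0\ge\dots\ge y_J$. Suppose that $p_0\ge2\epsilon$ and that, for $j<J$,

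$$p_{j+1}\ge p_j-\Delta,\qquad R(y_j)=(y_j-y_{j+1})p_j+\delta R(y_{j+1}).$$

Then $p_J\ge\epsilon$ and $R(y_J)\le(1+\epsilon)^{-J}$.

**Proof:** Clearly every $p_j\ge\epsilon$. The subgradient inequality is $R(y_j)\ge R(y_{j+1})+(y_j-y_{j+1})p_{j+1}$. It implies $(y_j-y_{j+1})(p_j-p_{j+1})\ge\Delta R(y_{j+1})$, and hence $y_j-y_{j+1}\ge R(y_{j+1})$. Substituting back gives $R(y_j)\ge(1+\epsilon)R(y_{j+1})$. Q.E.D.

Say that $F$ has a ***Lipschitz gap*** if it satisfies the hypothesis of the Uniqueness Theorem. For such $F$, write $\ell=v(0)$. Choose $q_0\in(0,1)$ so that $Kq_0<\Delta\ell$ and $v(s)\le\ell+Ks$ on $[0,q_0]$. On that interval put $R(q)=\ell q$ and $\pi(q)=\ell$. Then

$$L_y(q)\le\ell q+\Delta y(Kq-\ell)\qquad(y\le q\le q_0),$$

so Lemma 1 applies, with $L_*=L_0$. We obtain a convex function $R$ on $[0,1]$, with slopes in $[0,1]$, such that $R(q)=\max_{y\le q}L_y(q)$.

**Theorem 1:** Let $F$ have a Lipschitz gap, let $\delta\in(0,1)$, and let $R$ and $\pi$ be as just constructed. Let $F_n$ be any distributions on $[0,1]$ converging weakly to $F$, and let $\delta_n\to\delta$. Suppose that equilibrium triples of the games $(F_n,\delta_n)$ converge to $(q,W,p)$, where $q>0$. Then: (a) $W=R(q)$; and (b) $\pi(q-)\le p\le\pi(q)$.

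**Proof:** Call $(q,W,p)$ a *limit triple* if $q>0$ and it is such a limit along some subsequence. We pass to further subsequences freely. Recall that $v_n(s)\to v(s)$ at continuity points $s\in(0,1)$, and that $\limsup v_n(y_n)\le v(y)$ whenever $y_n\to y<1$. We will use the following consequence of (3).

(∗) Suppose that $m\le v(t)$ and that every limit triple with $q>t$ has $p\ge m$. Then offers whose limit is below $\Delta v(t)+\delta m$ lead to a limiting state $y\le t$.

Indeed, if $y>t$, apply (3) at a continuity point $s\in(t,y)$ and pass to the limit.

We prove the following two statements by induction on $a$.

$(A_a)$ If $b\le a$, every limit triple with $q>b$ has $p\ge\pi(b)$ and $W\ge R(b)+(q-b)\pi(b)$.

$(B_a)$ Every limit triple with $q\le a$ has $W\le R(q)$ and $p\le\pi(q)$.

Letting $b\uparrow q$ in $(A_a)$ gives $W\ge R(q)$ and $p\ge\pi(q-)$ for $q\le a$. Thus the case $a=1$ proves the theorem.

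*The case $a=q_0$.* Let $m$ be the smaller of $\ell$ and the infimum of $p$ over limit triples. By (∗), offers with limit below $\Delta\ell+\delta m$ lead to the limiting state $0$. By (1), every limit triple therefore has $W\ge(\Delta\ell+\delta m)q$. If $m<\ell$, some limit triple has $p<\Delta\ell+\delta m$. That triple has $W=pq$, a contradiction. So $m=\ell$, which proves $(A_{q_0})$.

Now take a limit triple with $q\le q_0$, whose offers lead to the limiting state $y$. By (2),

$$\ell q\le W\le(q-y)v(y)+\delta yv(y)\le\ell q+(Kq-\Delta\ell)y.$$

Hence $y=0$, $W=\ell q$ and $p\le\ell$. This proves $(B_{q_0})$.

*The inductive step.* Assume $(A_a)$ and $(B_a)$. Put $\eta=\Delta R(q_0)/2$ and $a'=\min\{a+\eta,1\}$. Consider any offers with limit $p$ that move the limiting state from $q$ to $y$, and let $W'$ be the limiting continuation profit. By (2) and the inductive hypothesis,

$$y<q\text{ and }y\le a\quad\Longrightarrow\quad p\le Q(y)\text{ and }W'=R(y). \tag{5}$$

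For $y=0$, this uses $Q(0)=\ell$ and $R(0)=0$.

Let $b\in(a,a']$, and choose $t\le b$ with $R(b)=L_t(b)$ and $Q(t)=\pi(b)$. Since $R(b)\le b-t+\delta R(b)$, we have $t\le a$. Take a limit triple $(q,W,p)$ with $q>b$. At the corresponding histories, let the seller offer $p'\in(\delta\pi(t),Q(t))$. By $(A_a)$ and (∗), this leads to a limiting state $y\le t$. By (1), (5) and convexity,

$$W\ge(q-y)p'+\delta R(y)\ge(q-t)p'+\delta R(t)+(t-y)\big(p'-\delta\pi(t)\big).$$

Dropping the last term and letting $p'\uparrow Q(t)$ gives $W\ge R(b)+(q-b)\pi(b)$.

Suppose that $p<\pi(b)$. By (∗), the optimal offers also lead to some $y\le t$. Then (5) gives

$$W\le(q-b)p+L_y(b)<(q-b)\pi(b)+R(b),$$

a contradiction. This proves $(A_{a'})$.

Finally, let $S$ be the supremum of $W-R(q)$ over limit triples with $q\le a'$. Take one with $q\in(a,a']$, whose offers lead to $y$. If $y\le a$, then $W\le L_y(q)\le R(q)$ by (5). If $y>a$, then

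$$W\le\eta+\delta\big(R(y)+S\big)\le R(q)-\eta+\delta S.$$

Thus $S\le\max\{0,\delta S-\eta\}$, so $S\le0$. Since $W\ge R(q)$ by $(A_{a'})$, the case $y>a$ cannot occur. So $y\le a$, $p=Q(y)$ and $L_y(q)=R(q)$. Since $\pi(q)$ is the largest slope of a maximizing line, $p\le\pi(q)$. This proves $(B_{a'})$. Q.E.D.

For a constant sequence, Theorem 1 gives the known uniqueness of profit, and the induction on the state comes from the proofs of that result. Those proofs start from the fact that no price below $\ell$ is ever charged. This can be false in every approximating game, and those games may have no last period and many equilibria. We therefore run the induction on the set of limits, in the manner of Barles and Perthame (1987). The convergence need not be uniform as $\delta\to1$, since each $F_n$ may satisfy the folk theorem.

We can now state the main result. A set is ***residual*** if it contains a countable intersection of open dense sets. In a complete metric space, a residual set is dense.

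**Theorem 2:** Let $\mathcal C$ be any one of the following complete spaces:

- all distributions on $[0,1]$, with the weak topology;
- all densities on $[0,1]$, with the $L^1$ metric;
- all log-concave densities on $[0,1]$, with the $L^1$ metric.

Every $F$ in some residual subset of $\mathcal C$ is atomless, has no gap, and has the following properties. For every $\delta\in(0,1)$, there are a convex function $R$ and a strictly increasing function $Q$ such that, in every equilibrium:

(a) the seller's continuation profit at every history with state $q>0$ is $R(q)$;

(b) at every such history, an offer $p$ is accepted, up to a null set, by exactly those remaining buyers $s$ for whom $Q(s)\ge p$; and

(c) the opening offer almost surely determines all later offers and sales, by a rule that is the same in all equilibria.

Furthermore:

(d) as $\delta\to1$, the opening offer and the seller's profit tend to zero, uniformly over all equilibria.

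**Proof:** Let $\mathcal R$ be the set of convex functions on $[0,1]$ that vanish at $0$ and have slopes in $[0,1]$. It is compact in the uniform norm. For $j\ge2$, let $E_j$ be the set of distributions with the following property. For every $\delta\in[1/j,1-1/j]$, there is $R\in\mathcal R$ such that all equilibrium triples with $q\ge1/j$ satisfy

$$|W-R(q)|\le1/j,\qquad R(x)\ge R(q)+p(x-q)-1/j\quad\text{for all }x\in[0,1]. \tag{6}$$

Let $U_j$ be the weak interior of $E_j$.

Every $F$ with a Lipschitz gap belongs to $U_j$. Otherwise there are $F_n\to F$ that fail the property at discount factors $\delta_n\to\delta\in(0,1)$. In particular, each $F_n$ has a triple with $q\ge1/j$ that violates (6) for the function $R$ associated with $(F,\delta)$. A convergent subsequence of these triples contradicts Theorem 1.

Distributions with a Lipschitz gap are dense in $\mathcal C$. In the first space, use finitely supported distributions on $(0,1]$. In the other two, condition $F$ on valuations of at least $\ell$, where $\ell>0$ is chosen with $F(\ell)$ small and $F'(\ell)>0$. Conditioning preserves log-concavity. So each $U_j\cap\mathcal C$ is open and dense in $\mathcal C$.

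The conditions $F([0,1/j))>0$ and "every atom has mass below $1/j$" also define open dense sets. Only the density of the first among log-concave densities needs comment. For this, replace the log density $\phi$ by $\sup_y\{\phi(y)-n|x-y|\}$, normalize, and let $n\to\infty$. It thus suffices to prove (a)–(d) for every atomless $F\in\bigcap_jU_j$ without a gap.

(a) Fix $\delta$. For large $j$, choose $R_j$ as in (6), and let $R$ be a uniform limit of a subsequence. Then every equilibrium triple has $W=R(q)$, and $p$ is a subgradient of $R$ at $q$.

(b) On $[0,1)$, let $\pi$ be the right derivative of $R$ and let $Q=\Delta v+\delta\pi$. Since $F$ is atomless, $Q$ is strictly increasing. By (1) and (3) with $m=0$, every positive state $q$ that occurs after some history satisfies

$$R(q)\ge\Delta(q-s)v(s)>0\qquad(0<s<q). \tag{7}$$

An optimal offer must therefore lower the state, since otherwise $R(q)=\delta R(q)$. With (2), this gives $\pi(q-)\le v(q-)$ at every such state.

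Now let any offer $p$ move the state from $q$ to $y$. If $y<q$, then $p\le Q(y)$ by (2). If $y>0$, apply (3) with $m=\pi(s)$ and let $s\uparrow y$ to obtain $p\ge Q(y-)$. These two inequalities prove (b).

(c) Let $p$ be optimal. Then $0<y<q$, because $y=0$ would force $p\le v(0)=0$. Also $p=Q(y)$, since otherwise a slightly higher offer would lead to the same state. Thus $p$ determines $y$. By (2), the expected next offer is at least $\pi(y)$. Optimal offers at $y$ are at most $\pi(y)$, so the next offer is almost surely $\pi(y)$. Induction proves (c).

(d) Given $\epsilon>0$, fix $s>0$ with $v(2s)<\epsilon$. Along an equilibrium path $y_0=1,y_1,\dots$, we have just seen that $p_j=\Delta v(y_{j+1})+\delta p_{j+1}$. If $p_0\ge2\epsilon$, Lemma 2 applies. It gives $v(y_J)\ge p_J\ge\epsilon$, so $y_J>2s$. By (7),

$$\Delta sv(s)\le R(y_J)\le(1+\epsilon)^{-\lfloor\epsilon/\Delta\rfloor}.$$

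This is false for all small $\Delta$. Hence $p_0<2\epsilon$ for all $\delta$ near $1$. Finally, $R(1)\le p_0$, because $p_0$ is a subgradient at $1$ and $R(0)=0$. Q.E.D.

As in the gap case, the seller may be indifferent among several opening offers. The difference is that the market never clears, so there is no last period from which to argue. Instead, the distribution is extremely well approximated by a sequence of distributions with shrinking gaps. Each approximation confines the equilibrium profits to a shorter interval, and together they leave a single point. This exactness is what allows the limit $\delta\to1$ in part (d).

## 3. A Folk Theorem for Thin Tails.

A thin lower tail resembles a gap, so one might expect it to be enough for uniqueness. In this section we show that it is not. Call $x=-\log q$ the ***depth*** of the state $q$, and define

$$V(x)=v(e^{-x}),\qquad k(x)=-V'(x)/V(x).$$

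Thus $1/k$ is the elasticity of $F$. For a power law, $k$ is constant. If $k\to0$, then $v(s)/s^\alpha\to\infty$ as $s\to0$ for every $\alpha>0$, and the Folk Theorem of Section 1 does not apply. Let $\Pi^*=\max_s(1-s)v(s)$ be the static monopoly profit.

**Theorem 3:** Suppose that, for all large $x$, $V$ is positive and twice continuously differentiable and $k>0$. Suppose also that, as $x\to\infty$,

$$k(x)\to0,\qquad\liminf xk(x)>0,\qquad xk'(x)/k(x)=O(1).$$

Then every number in $[0,\Pi^*]$ is a limit of equilibrium profits as $\delta\to1$.

The hypotheses imply that there is no gap, and they do not restrict $F$ away from zero. For the truncated Fréchet distribution $F(w)=e^{1-w^{-\alpha}}$, we have $k=1/(\alpha(x+1))$. For a truncated lognormal, $k$ is asymptotic to a multiple of $x^{-1/2}$, and $xk'/k\to-1/2$.

Ausubel and Deneckere (1989) punish a deviating seller with a stationary equilibrium. Their power bounds ensure that this punishment is severe at every state. In the tail we use instead a stick and a carrot, as in Abreu (1986): one large sale, followed by a return to slower selling.

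**Proof:** A *path* is a nonincreasing sequence of positive states $y_n\to0$, with offers $p_n=\Delta\sum_{j\ge0}\delta^jv(y_{n+1+j})$. Its continuation profit at date $n$ is

$$\Delta\sum_{j\ge0}\delta^j(y_n-y_{n+1+j})\,v(y_{n+1+j}).$$

Put $r=-\log\delta$. The symbol $o(1)$ denotes a quantity that is as small as desired, uniformly at depths $x\ge x_0$, once $x_0$ is large and $\delta$ is near $1$. We fix one sufficiently large $x_0$, independent of $\delta$.

*Step 1: A speed of sale.* For $\theta\in(0,1]$, let $\Psi(\theta)$ be the positive solution $D$ of

$$(1+D)e^{-D}=0.95\,\theta.$$

Then $\Psi$ is decreasing, $\Psi(1)>1/3$, and $\Psi(0.9)<0.7$. The function $\theta/\Psi(\theta)$, set to $0$ at $0$, is increasing and Lipschitz. Consider the equation

$$\theta'=r\theta/\Psi(\theta)-(1-\theta)k. \tag{8}$$

Its right side is negative at $\theta=0$ and positive at $\theta=1$. So solutions run backward from $\theta(n)=1/2$ remain in $(0,1)$. A subsequential limit as $n\to\infty$ solves (8) for all large $x$. It cannot touch $0$ or $1$, since it would then leave $[0,1]$. Fix this solution and put $D(x)=\Psi(\theta(x))$.

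We claim that

$$kD/\theta=o(1). \tag{9}$$

Fix $N$, let $r\le1/(8N)$, and suppose that $\theta/D\le Nk$ at $x$. If $x$ is large, this makes $\theta(x)$ arbitrarily small. There is a constant $c>0$ such that $k\ge k(x)/2$ on $[x,(1+c)x]$. On that interval, (8) gives $\theta'\le-k(x)/4$. Hence $\theta(x)\ge cxk(x)/4$, which is bounded away from zero. This contradiction proves (9).

It follows that $\theta\ge k$ and so $D=O(\log x)$. Each of $V'/V$, $k'/k$, $\theta'/\theta$ and $D'=-(1+1/D)\theta'/\theta$ is then $o(1/D)$. So, over any fixed multiple of the distance $D(x)$, the functions $V,k,\theta$ change by a factor $1+o(1)$, and $D$ changes by $o(1)$. We use this repeatedly.

Let $u(x)=\int^x dz/D(z)$, and define $t(x)$ by $u(t(x))=u(x)+1$. Then $t(x)-x=D(x)+o(1)$ and $t(x)-x\ge1/3$. Also $t'(x)=D(t(x))/D(x)=1+o(1)$. Define

$$P(x)=\Delta\sum_{n\ge0}\delta^nV(t^nx),\qquad\Lambda(x)=\Delta\sum_{n\ge0}\delta^ne^{x-t^nx}V(t^nx),\qquad\sigma=\frac{\Delta\theta V}{D}.$$

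By (8), the bounded function $\tilde P=(1-\theta)V$ satisfies $d\tilde P/du=-r(V-\tilde P)$. In the coordinate $u$, therefore,

$$\tilde P(u)=\int_0^\infty re^{-rw}V(u+w)\,dw. \tag{10}$$

The interval $[n,n+1]$ has weight $\Delta\delta^n$ in (10), and $-dV/du=kVD$ varies on it by a factor $1+o(1)$. Differentiating term by term, we find that $P'=(1+o(1))\tilde P'$. This gives the first of the following estimates, and the others follow from the definitions:

$$-P'=(1+o(1))\sigma,\qquad\Lambda\le4\Delta V,\qquad\frac{\Delta Ve^{-D}}{\sigma}=\frac{0.95D}{1+D}\in[0.23,1]. \tag{11}$$

Since $(t^n)'\le1.1^n$ and $k\le1$, termwise differentiation also gives

$$|(e^{-x}\Lambda(x))'|\le10\Delta e^{-x}V(x). \tag{12}$$

*Step 2: Punishments in the tail.* The path with depths $x,z,t(z),t^2(z),\dots$ earns, per remaining buyer,

$$G(x,z)=P(z)-e^{x-z}\Lambda(z).$$

Let $h(x)=t(x)+40$. The *punishment path* at $x$ is the one with $z=h(x)$. It earns $b(x)=G(x,h(x))>0$. By (11), with $\sigma=\sigma(x)$,

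$$b(x)\le P(t(x))-39\sigma,\qquad G(x,t(x))\ge P(t(x))-5\sigma. \tag{13}$$

Suppose the seller instead moves to depth $z\ge x$ and is punished there. Her price is $Z(z)=\Delta V(z)+\delta P(h(z))$, and she earns

$$M(z)=\Delta(1-e^{x-z})V(z)+\delta G(x,h(z)).$$

We claim that

$$M(z)<b(x)\qquad(z\ge x\ge x_0). \tag{14}$$

The function $Z$ is decreasing. By (9) and (11), $-Z'=(1+o(1))\sigma$ on $[x,t(x)+1]$. Since $h(t(x))-t(h(x))=o(1)$, we also have

$$Z(t(x))-P(h(x))=\Delta[V(t(x))-V(h(x))]+\delta[P(h(t(x)))-P(t(h(x)))]=o(\sigma).$$

Using $G(x,h(z))\le P(h(z))$, we obtain

$$M(z)-b(x)\le Z(z)-Z(t(x))-\Delta e^{x-z}V(z)+(5e^{-40}+o(1))\sigma. \tag{15}$$

Write $a=z-t(x)$. There are three cases.

If $a\ge0$, the right side of (15), without its last term, is at most $-(0.23-o(1))\sigma$. For $a\le1$ this follows from $a+0.23e^{-a}\ge0.23$. For $a\ge1$ it follows from the monotonicity of $Z$.

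If $a<0$ and $\theta(x)\le0.9$, compare $Z(z)-Z(t(x))$ with $\Delta e^{x-z}V(z)$. The latter is at least $(0.23-o(1))\sigma$, and their ratio is

$$(1+o(1))\,\frac{(1+D)|a|e^{-|a|}}{0.95D},\qquad\text{where }|a|\le D+o(1).$$

This is below $0.8$ when $D\ge1$, and at most $\theta+o(1)$ when $D\le1$. So the right side of (15) is again negative.

If $a<0$ and $\theta(x)>0.9$, then $D<0.7$ and $\Delta V(x)<0.8\sigma$. By (11) and (12),

$$M'\le(0.8-1+11e^{-40}+o(1))\sigma<0\quad\text{on }[x,t(x)].$$

Since $M(x)=\delta b(x)$, claim (14) follows.

*Step 3: Punishments at all states.* Let $q_0=e^{-x_0}$. For $q=e^{-x}\le q_0$, put $R(q)=qb(x)$ and $\pi(q)=P(h(x))$, with $R(0)=\pi(0)=0$. By (14), $L_y(q)<R(q)$ whenever $0<q\le q_0$ and $y\le q$. Extend $R,\pi,Q$ to $[0,1]$ by Lemma 1.

Call a path *admissible* if its continuation profit at every date is at least $R$ of the current state. By (13), the punishment paths are admissible. We claim that every admissible path from state $1$ is an equilibrium path.

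The punishment at a state $q\le q_0$ is its punishment path. At $q>q_0$, it begins with a lottery between the offers $\pi(q-)$ and $\pi(q)$. If the prescribed offer equals $\pi(q_0)$, it starts the path from $q$ through the depths $h(x_0),t(h(x_0)),\dots$, which earns $L_*(q)=R(q)$.

Any offer $p$ at state $q$ that is not prescribed by a path is treated as follows.

- If $p>Q(q)$, no remaining buyer accepts, and the punishment at $q$ follows with offer $\pi(q)$.
- If $0<p\le Q(q)$, the state falls to the least $y$ with $Q(y)\ge p$, and the punishment at $y$ follows. Its lottery is chosen so that $p=\Delta w+\delta\bar p$ for some $w\in[v(y-),v(y)]$.
- If $p=0$, all buyers accept. After a rejection the seller believes the valuation is zero and always offers zero.

Such an offer earns at most $R(q)$. A prescribed offer $Q(y)$, where $y$ attains (4), earns exactly $R(q)$. For if some $y'<y$ had $Q(y')=Q(y)$, then $y'\ge q_0$, and convexity would give $L_{y'}(q)>L_y(q)$. So the seller has no profitable one-shot deviation.

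For the buyer, attach to each offer the threshold $w=(p-\delta\bar p)/\Delta$. Accepting now is better than accepting next period exactly when his valuation exceeds $w$. As long as the seller conforms, the thresholds are nonincreasing. It is therefore optimal to accept when the threshold first falls to his valuation or below, with ties resolved by index. This produces the prescribed states and proves the claim.

Next we show that

$$\max_qR(q)\to0\quad\text{as }\delta\to1. \tag{16}$$

Each step of $t$ has length at least $1/3$, so $P(x_0)\to0$ and $Q(q_0)\to0$. Since $R\le P(x_0)+\pi(1)$, it suffices to show that $\pi(1)\to0$. Suppose that $\pi(1)\ge2\epsilon$ and $Q(q_0)<\epsilon$. Starting from state $1$, follow the maximizing lines of slope $\pi$. The slope falls by at most $\Delta$ per step, so the first $\lfloor\epsilon/\Delta\rfloor$ steps stay above $q_0$. Lemma 2 gives $R(q_0)\le(1+\epsilon)^{-\lfloor\epsilon/\Delta\rfloor}$. But $R(q_0)\ge\Delta(q_0/2)v(q_0/2)$, a contradiction for small $\Delta$.

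*Step 4: A path whose profit does not vanish.* For $x_0\le x\le1/r$, the average (10) puts weight at least $e^{-3}$ on depths beyond $2x$. Since $\liminf xk>0$, the ratio $V(2x)/V(x)$ is bounded away from one. Hence $\theta$ is bounded away from zero on this range. So $D$ is bounded there and $\sigma\ge c_0\Delta V$, with constants independent of $x_0$ and $\delta$.

For a path with depths $x=z_0,z_1,\dots$, define

$$g=\Delta\sum_n\delta^nV(z_n)-P(x),\qquad\lambda=\Delta\sum_n\delta^ne^{x-z_n}V(z_n).$$

Begin with the admissible path $z_n=t^n(1/r)$, for which $g=0$. Repeatedly prefix the depth $\hat x=x-d$, where

$$d=\min\{D(x)-1/4,\ \log(\lambda/g)\},$$

and the logarithm is $+\infty$ if $g=0$. Then $t(\hat x)\ge x+1/5$, and the new values are

$$\hat g=\delta[g+P(x)-P(t(\hat x))],\qquad\hat\lambda=\Delta V(\hat x)+\delta e^{-d}\lambda.$$

The bounds

$$\Delta^2V(x)\le\lambda-g\le13\Delta V(x) \tag{17}$$

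hold initially and are preserved. Indeed, $0\le P(x)-P(t(\hat x))\le\Delta V(\hat x)$. Also, $e^{-d}\lambda-g$ is zero unless $d=D-1/4\ge1/12$, in which case it lies between $0$ and $e^{-d}(\lambda-g)$. Finally, $1+13e^{-1/12}<13$.

The same observation and (11) give $e^{-d}\lambda-g\le17\sigma$. The profit per buyer at $\hat x$ is $P(x)+g-e^{-d}\lambda$, which exceeds $b(\hat x)$ by (13). So the longer path is admissible.

Put $\gamma=g/(\Delta V(x))$. By (17), $d\gamma\le13$. Since $\hat g\ge\delta g+\sigma/6$ and $k=o(1)$,

$$\hat\gamma\ge(1-2kd)(\delta\gamma+c_0/6)\ge\delta\gamma+c_1,\qquad\text{where }c_1=c_0/7.$$

After $n$ steps, therefore, $\gamma\ge c_1(1-\delta^n)/\Delta$. The first $\lceil1/\Delta\rceil$ steps cover a distance $O(\log(1/\Delta))$, which is negligible beside $1/r$. From then on, $g\ge c_1V(x)/2$ and $d=O(\Delta)$. For fixed $\delta$, (17) also bounds the steps away from zero.

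Thus, for any fixed $X\ge x_0$ and all $\delta$ near $1$, the construction yields an admissible path that starts at a depth $x\in[X,X+1]$ and has $g\ge c_1V(X+1)/2$.

*Step 5: The main path.* Let $s^*$ attain $\Pi^*$. Given $\epsilon\in(0,1)$, fix $X\ge x_0$ with $e^{-X}\le s^*/2$ and $V(X)\le\epsilon$. Moving from a state $q\ge s^*$ onto the path of Step 4 earns $q(P(x)+g)-e^{-x}\lambda$. This is at most $\epsilon$. By (17), it is at least $s^*g/4$ when $\delta$ is near $1$.

Now let the state move from $1$ to $s^*$, take the value $s^*$ for $N$ periods, and then follow the path of Step 4. Suppose that $\delta^N\ge\epsilon$. At each date before the last phase, the continuation profit is at least $\epsilon s^*g/4$, which is bounded away from zero. By (16), the whole path is admissible for $\delta$ near $1$. Its profit is within $\epsilon$ of $(1-\delta^N)\Pi^*$. As $N$ varies, these profits come within $2\epsilon+\Delta$ of every point of $[0,\Pi^*]$. Q.E.D.

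## 4. Conclusion.

We close with an example. Under the uniform distribution, a patient seller can earn nearly the monopoly profit of $1/4$. Fix any $\epsilon\in(0,1)$. There is a log-concave density, positive and infinitely differentiable on $(0,1]$ and constant on $[\epsilon,1]$, that has all the properties in Theorem 2.

To see this, consider the smooth concave functions $\phi$ on $(0,1]$ that vanish on $[\epsilon,1]$. They form a completely metrizable space under locally uniform convergence of all derivatives. Since $\phi\le0$, the distribution with density proportional to $e^\phi$ depends continuously on $\phi$. So the set of $\phi$ whose distribution lies in $U_j$ is open.

This set is also dense. Take $\ell<\epsilon$ small, and a smooth convex function $\psi$ that is positive on $(0,\ell)$ and zero on $[\ell,1]$. The functions $\phi-n\psi$ all agree with $\phi$ on $[\ell,1]$. Their distributions converge to one with a Lipschitz gap, and so lie in $U_j$ for large $n$. Baire's theorem now gives a $\phi$ whose distribution lies in every $U_j$. That distribution is atomless and has no gap, so the proof of Theorem 2 applies to it.

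Thus, reshaping the density on an arbitrarily short interval of low valuations removes every reputational equilibrium, at every discount factor, without opening a gap.

The genericity in Theorem 2 is topological, and we give no formula for such a density. Its tail satisfies neither the power bounds of the Folk Theorem nor the hypotheses of Theorem 3. A necessary and sufficient condition for the folk theorem remains open.
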